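# SEQUENTIAL SUM RULES IN ASPLUND SPACES WITHOUT NORMAL COMPACTNESS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Mordukhovich and Shao proved the sum rule for sequential limiting subdifferentials of lower semicontinuous functions on an Asplund space, assuming that all summands but one are normally compact and that their singular subgradients do not cancel. We prove the rule with no compactness assumption, under a qualification condition in which singular subgradients are replaced by convex cones attached to each summand separately. This condition follows from their hypotheses and, for two convex functions, from the core condition. We derive the result from a more general sum rule whose hypothesis, an a priori bound of arbitrary growth on certain subgradients, is strictly weaker than the linear metric qualification condition. The same cones give an exact extremal principle for every extremal pair of closed sets in an Asplund space. Finally, on such a space, a lower semicontinuous function whose subdifferential at a point is not the whole dual obeys the sum rule there with every classically qualified partner if and only if it is sequentially normally epi-compact at that point.

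## 1. INTRODUCTION

Most uses of generalized differentiation, from multiplier rules to estimates for value functions, require splitting a subgradient of a sum into subgradients of the summands. For the sequential limiting subdifferential $\partial$ and the singular subdifferential $\partial^\infty$, the basic infinite dimensional result is due to Mordukhovich and Shao [14, Theorem 4.1]. Let $\varphi_1,\dots,\varphi_n$ be functions on an Asplund space that are finite at $\bar x$ and lower semicontinuous (l.s.c.) around it, and let $\varphi$ be their sum. If all the $\varphi_i$ but one are normally compact and

$$\big[x_i^*\in\partial^\infty\varphi_i(\bar x),\ \ x_1^*+\dots+x_n^*=0\big]\ \Longrightarrow\ x_1^*=\dots=x_n^*=0,\tag{1.1}$$

then

$$\partial\varphi(\bar x)\subset\partial\varphi_1(\bar x)+\dots+\partial\varphi_n(\bar x),\tag{1.2}$$

$$\partial^\infty\varphi(\bar x)\subset\partial^\infty\varphi_1(\bar x)+\dots+\partial^\infty\varphi_n(\bar x).\tag{1.3}$$

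Normal compactness keeps unit normals from tending weak-star to zero. It was later relaxed to sequential and partial versions [13, Chapter 3], and a directional variant appears in [12]. It cannot simply be omitted [2], but it is restrictive. For instance, it fails for subspaces of infinite codimension in a Hilbert space. The theorem therefore does not contain the convex sum rule under the core condition $0\in\operatorname{core}(\operatorname{dom}\varphi_1-\operatorname{dom}\varphi_2)$; see [17, 18].

A second line of work, due to Ioffe [8], Ioffe and Penot [9], and Ngai and Théra [15], replaces both hypotheses by the *linear metric qualification condition*

$$\operatorname{dist}\Big(\big(x,\textstyle\sum_i r_i\big),\operatorname{epi}\varphi\Big)\le c\sum_i\operatorname{dist}\big((x,r_i),\operatorname{epi}\varphi_i\big)\tag{1.4}$$

for $(x,r_i)$ near $(\bar x,\varphi_i(\bar x))$; see also [16]. This covers more cases. Unlike (1.1), however, it is a joint estimate on a neighborhood, and it does not compare objects computed for each summand at $\bar x$.

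In this paper we keep the form of (1.1) and dispense with compactness. An unbounded sequence of subgradients may have normalized weak-star limit zero, but the directions along which it is bounded above always form a *proper* convex cone, by the uniform boundedness principle. We use these *barrier cones* in place of singular subgradients. If the barrier cones of the summands do not balance, then (1.2) and (1.3) hold. For (1.2) alone a weaker condition suffices, and it can hold when (1.1), (1.4), and normal compactness of every summand all fail.

Section 2 introduces barrier cones. Section 3 contains an exact extremal principle in terms of them, and a fuzzy sum rule derived from an a priori bound on subgradients. In Section 4 we prove the sum rules: Theorem 4.1 strictly extends the rule (1.2) under (1.4), and Theorem 4.2 is the form with barrier cones. Section 5 shows that, apart from a degenerate case, sequential normal compactness is exactly what a function needs in order to obey (1.2) with all partners satisfying (1.1).

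Throughout, $X$ is an Asplund space, $B$ and $B^*$ are the closed unit balls of $X$ and $X^*$, and $B_r(x)=x+rB$. We use that $B^*$ is weak-star sequentially compact and that $X^n$ is Asplund. Products carry the sum norm and their duals the maximum norm. Functions take values in $(-\infty,\infty]$, and $\iota_\Omega$ is the indicator function of $\Omega$. We write $x_k\xrightarrow{f}\bar x$ if $x_k\to\bar x$ and $f(x_k)\to f(\bar x)$. In Sections 2–4 the functions $\varphi_1,\dots,\varphi_n$, $n\ge2$, and their sum $\varphi$ are as in the first paragraph. For $\mathbf x=(x_1,\dots,x_n)$ we put

$$d(\mathbf x):=\sum_{i=2}^n\|x_i-x_1\|.$$

## 2. BASIC DEFINITIONS AND BARRIER CONES

Let $f$ be l.s.c. around $\bar x\in\operatorname{dom}f$, and let $\hat\partial f$ denote its Fréchet subdifferential. By [14, Theorem 2.9], $\partial f(\bar x)$ consists of the weak-star limits of sequences $x_k^*\in\hat\partial f(x_k)$ with $x_k\xrightarrow{f}\bar x$. The cone $\partial^\infty f(\bar x)$, which contains $0$, consists of the weak-star limits of $\lambda_kx_k^*$ for such $x_k,x_k^*$ and positive $\lambda_k\to0$. For a closed set $\Omega$, both constructions applied to $\iota_\Omega$ give the normal cone $N(\bar x;\Omega)$.

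We call $f$ *sequentially normally epi-compact* (SNEC) at $\bar x$ if, for all such sequences, $\lambda_kx_k^*\xrightarrow{w^*}0$ implies $\lambda_k\|x_k^*\|\to0$; cf. [13, Corollary 2.39]. Normal compactness in the sense of [14] implies this property, since $\lambda_k(x_k^*,-1)$ is a Fréchet normal to the epigraph. A closed set is *sequentially normally compact* (SNC) if its indicator function is SNEC.

We use Ekeland's principle [5] in the following form. If $f$ is l.s.c. and bounded below on a closed set $Q$, $w\in Q\cap\operatorname{dom}f$, and $\sigma>0$, then some $y\in Q$ with $f(y)+\sigma\|y-w\|\le f(w)$ minimizes $f+\sigma\|\cdot-y\|$ on $Q$. We also need Fabian's fuzzy rule [6]; see [14, Proposition 2.7].

**2.1. Proposition.** *Let $y\in\operatorname{dom}f$ be a local minimizer of $f+h$, where $f$ is l.s.c. and $h$ is Lipschitz around $y$. For every $\gamma>0$ there are $x,x'\in B_\gamma(y)$ with $|f(x)-f(y)|\le\gamma$ and $0\in\hat\partial f(x)+\hat\partial h(x')+\gamma B^*$.*

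Put $Z:=X\times\mathbf R$. A pair $(v,t)\in Z$ represents the vector field $x\mapsto v+t(\bar x-x)$.

**2.2. Definition.** (i) A *singular sequence* for $f$ at $\bar x$ consists of points $x_k\xrightarrow{f}\bar x$, subgradients $x_k^*\in\hat\partial f(x_k)$, and positive numbers $\lambda_k\to0$ such that $\lambda_k\|x_k^*\|\to\infty$ and $x_k^*/\|x_k^*\|$ converges weak-star. The limit, which may be zero, is its *direction*. Its *barrier cone* is

$$D:=\Big\{(v,t)\in Z\ \Big|\ \sup_k\lambda_k\langle x_k^*,v+t(\bar x-x_k)\rangle<\infty\Big\}.$$

The family $\mathcal Df(\bar x)$ consists of all these convex cones together with $Z$.

(ii) A *growth function* is a function $\theta:(0,\infty)\to(0,\infty)$ with $\theta(s)\to\infty$ and $\theta(s)/s\to0$ as $s\to\infty$. The subfamily $\mathcal D_\theta f(\bar x)$ consists of the barrier cones of singular sequences with $\lambda_k=1/\theta(\|x_k^*\|)$.

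**2.3. Lemma.** *Let $D$ and $x^*$ be the barrier cone and the direction of a singular sequence, and let $D^0:=\{v\mid(v,0)\in D\}$. Then $x^*\in\partial^\infty f(\bar x)$ and*

$$\{v\mid\langle x^*,v\rangle<0\}\subset D^0\subset\{v\mid\langle x^*,v\rangle\le0\}.\tag{2.1}$$

*The set $D^0$ is meager if and only if $x^*=0$, which cannot happen when $f$ is SNEC at $\bar x$. In every case $D^0\ne X$.*

*Proof.* Since $\|x_k^*\|\to\infty$, we have $x^*\in\partial^\infty f(\bar x)$, and $x^*\ne0$ in the SNEC case. The inclusions (2.1) follow from $\lambda_k\|x_k^*\|\to\infty$. If $x^*\ne0$, they show that $D^0$ is proper and has interior points.

The set $D^0$ is the union over $m\in\mathbf N$ of the closed sets $\{v\mid\lambda_k\langle x_k^*,v\rangle\le m\text{ for all }k\}$. If it is not meager, one of these sets contains a ball $B_r(v)$. Then $\lambda_k\langle x_k^*,v\rangle+r\lambda_k\|x_k^*\|\le m$ for all $k$, and hence $\langle x^*,v\rangle\le-r$. Thus $x^*=0$ forces $D^0$ to be meager, and so proper. $\square$

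**2.4. Definition.** A tuple $(D_1,\dots,D_n)$ with $D_i\in\mathcal D\varphi_i(\bar x)$ is *balanced* if

$$\bigcap_{j\ne i}D_j\subset-D_i\qquad\text{for every }i.$$

For $n=2$ this means $D_1=-D_2$. We consider two qualification conditions:

- **(Q)** The only balanced tuple is $(Z,\dots,Z)$.
- **(Q$_\theta$)** No balanced tuple has a member $D_i\in\mathcal D_\theta\varphi_i(\bar x)$.

By Lemma 2.3, (Q) implies (Q$_\theta$) for every growth function $\theta$. For half-spaces $\{x_i^*\le0\}$, balance says that each $-x_i^*$ is a nonnegative combination of the other functionals. Thus (Q) is the counterpart of (1.1).

**2.5. Lemma.** *Let $x_{ik}\xrightarrow{\varphi_i}\bar x$ and $x_{ik}^*\in\hat\partial\varphi_i(x_{ik})$, and let $\lambda_k\to0$ be positive. Suppose that*

$$\lambda_k\|\mathbf x_k^*\|\to\infty,\qquad\sup_k\lambda_k\Big(\Big\|\sum_ix_{ik}^*\Big\|+\|\mathbf x_k^*\|\,d(\mathbf x_k)\Big)<\infty.\tag{2.2}$$

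*Then* (Q) *fails. If $\lambda_k=1/\theta(\|\mathbf x_k^*\|)$ for a growth function $\theta$, then* (Q$_\theta$) *fails.*

*Proof.* Pass to a subsequence along which $\|\mathbf x_k^*\|=\max_i\|x_{ik}^*\|$ is attained at a fixed index $i_0$. We may also assume, for each $i$, that either $\lambda_kx_{ik}^*$ is bounded or $(x_{ik},x_{ik}^*,\lambda_k)$ is a singular sequence. Put

$$\zeta_{ik}(v,t):=\lambda_k\langle x_{ik}^*,v+t(\bar x-x_{ik})\rangle,\qquad D_i:=\{\,\sup\nolimits_k\zeta_{ik}<\infty\,\}.$$

Then $D_i\in\mathcal D\varphi_i(\bar x)$ and $D_{i_0}\ne Z$. Under the additional assumption, $D_{i_0}\in\mathcal D_\theta\varphi_{i_0}(\bar x)$. By (2.2), the sums

$$\sum_i\zeta_{ik}(v,t)=\lambda_k\Big\langle\sum_ix_{ik}^*,\,v+t(\bar x-x_{1k})\Big\rangle+t\lambda_k\sum_i\langle x_{ik}^*,x_{1k}-x_{ik}\rangle$$

are bounded in $k$. If all terms with $j\ne i$ are bounded above, the $i$th is therefore bounded below. So the tuple is balanced. $\square$

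**2.6. Remark.** Limits of unbounded sequences of linear forms are studied in finite dimensions by Dudík, Schapire, and Telgarsky [4]. The use of Baire category as a substitute for interiority comes from convex analysis [17, 18].

## 3. EXTREMAL PRINCIPLE AND A BOUNDED FUZZY RULE

Recall that $\bar x\in\Omega_1\cap\Omega_2$ is *locally extremal* if arbitrarily small translations of the two sets have no common point in a fixed neighborhood of $\bar x$. The following result extends [14, Theorem 3.6] to sets without compactness properties.

**3.1. Theorem.** *Let $\bar x$ be a locally extremal point of closed sets $\Omega_1,\Omega_2$ in an Asplund space. Then there is a cone $D\ne Z$ with*

$$D\in\mathcal D\iota_{\Omega_1}(\bar x),\qquad-D\in\mathcal D\iota_{\Omega_2}(\bar x).$$

*If $D^0$ is not meager, as is always the case when one of the sets is SNC at $\bar x$, then $N(\bar x;\Omega_1)\cap(-N(\bar x;\Omega_2))\ne\{0\}$.*

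*Proof.* The approximate extremal principle [14, Theorem 3.2] gives $x_{ik}\in\Omega_i\cap B_{1/k}(\bar x)$ and Fréchet normals $y_{ik}^*$ at these points such that $\|y_{ik}^*\|\to1/2$ and $\|y_{1k}^*+y_{2k}^*\|\le2/k$. Apply Lemma 2.5 with $x_{ik}^*=k^2y_{ik}^*$ and $\lambda_k=1/k$ to obtain $D$. If $D^0$ is not meager, the singular sequences generating $D$ and $-D$ have nonzero directions. By (2.1), these directions are negative multiples of each other. $\square$

For sums of functions we need more than this normalized statement. The fuzzy rule of Proposition 2.1 can fail when neither summand is Lipschitz [19], so it has to be derived from the qualification condition. Put

$$s(\mathbf x):=\sum_i\varphi_i(x_i),\qquad e(\mathbf x):=\operatorname{dist}\big((x_1,s(\mathbf x)),\operatorname{epi}\varphi\big),$$

$$U_i(\delta):=\{x\in B_\delta(\bar x)\mid|\varphi_i(x)-\varphi_i(\bar x)|\le\delta\}.$$

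**3.2. Definition.** For $\delta>0$ and $M\ge1$, let $\mathcal C(\delta,M)$ be the set of pairs $(\mathbf x,\mathbf x^*)$ such that $x_i\in U_i(\delta)$, $x_i^*\in\hat\partial\varphi_i(x_i)$, and

$$\Big\|\sum_ix_i^*\Big\|\le M,\qquad0<\|\mathbf x^*\|\,d(\mathbf x)\le\min\{\delta,\,Me(\mathbf x)\}.\tag{3.1}$$

Let $\kappa(\delta,M)$ be the supremum of $\|\mathbf x^*\|$ over this set, with $\sup\emptyset=0$.

The function $\kappa$ is nondecreasing in both variables. Its finiteness is only an a priori bound and does not assert that any subgradients exist.

**3.3. Theorem.** *Let $X$ be Asplund, let the $\varphi_i$ be l.s.c. on $B_\delta(\bar x)$, and suppose that $\kappa(\delta,M)<\infty$ for all $M\ge1$. Let $z\in\bigcap_iU_i(\delta/2)$, $z^*\in\hat\partial\varphi(z)$, and $l:=\|z^*\|+1$. Then for every $\varepsilon>0$ there are $x_i\in B_\varepsilon(z)$ with $|\varphi_i(x_i)-\varphi_i(z)|\le\varepsilon$ and $x_i^*\in\hat\partial\varphi_i(x_i)$ such that*

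$$\Big\|\sum_ix_i^*-z^*\Big\|\le\varepsilon,\qquad\max_i\|x_i^*\|\le n\big[\kappa(\delta,3nl)+l+4\big].\tag{3.2}$$

*Proof.* Translating the variable and subtracting constants, we assume that $z=0$ and $\varphi_i(0)=0$. Fix $\eta\in(0,1]$ with $2\eta\le\varepsilon$ and $2n(n+1)\eta\le\delta$. Choose $r\in(0,\eta]$ such that $r\|z^*\|\le\eta$ and

$$\varphi_i(u)\ge-\eta,\qquad\varphi(u)\ge\langle z^*,u\rangle-\eta\|u\|\qquad(u\in rB).$$

Put $L:=4(n+1)\eta/r$ and define the convex function

$$g(u):=\eta\|u\|-\langle z^*,u\rangle+L(\|u\|-r/2)_+.$$

Then $\varphi+g\ge0$ on $rB$. The function $g$ is $(l+L)$-Lipschitz on $X$ and $l$-Lipschitz on $(r/2)B$. For $K\ge0$ consider

$$f_K(\mathbf x):=s(\mathbf x)+g(x_1)+Kd(\mathbf x)\qquad\text{on }Q:=(rB)^n.$$

This function is l.s.c., bounded below, zero at the origin, and nonnegative on the diagonal. If $f_K(\mathbf y)<0$, then

$$d(\mathbf y)>0,\qquad|\varphi_i(y_i)|\le n\eta,\qquad L(\|y_1\|-r/2)_++Kd(\mathbf y)<(n+1)\eta.\tag{3.3}$$

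The components of any subgradient $\mathbf d^*$ of the convex function $d$ add up to zero, and $\|\mathbf d^*\|\le n-1$. At a point where $d>0$, some component with index $i\ge2$ has norm one.

*Claim.* Let $m\ge1$ and $K\ge m+3$. Suppose that $\mathbf y\in\operatorname{int}Q$ is a local minimizer of $f_K+\|\cdot-\mathbf y\|$, that

$$f_{K-1}(\mathbf y)<0,\qquad Kd(\mathbf y)\le mr/4,$$

and that $g$ is $m$-Lipschitz on $B_{r/4}(y_1)\subset rB$. Then $K\le\kappa(\delta,3nm)+2$.

To prove the claim, let $(u,t)\in\operatorname{epi}\varphi$. If $\|u-y_1\|\le r/4$, then

$$t\ge-g(u)\ge-g(y_1)-m\|u-y_1\|>s(\mathbf y)+(K-1)d(\mathbf y)-m\|u-y_1\|.$$

Otherwise $m\|u-y_1\|\ge Kd(\mathbf y)$. The two cases give

$$me(\mathbf y)\ge(K-1)d(\mathbf y)>0.\tag{3.4}$$

Apply Proposition 2.1 in $X^n$ to $s$ and the convex function $g(x_1)+Kd(\mathbf x)+\|\mathbf x-\mathbf y\|$. For small $\gamma$ we obtain $\mathbf x\in B_\gamma(\mathbf y)$ with $|s(\mathbf x)-s(\mathbf y)|\le\gamma$, and $x_i^*\in\hat\partial\varphi_i(x_i)$ satisfying

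$$-\mathbf x^*=(g^*,0,\dots,0)+K\mathbf d^*+\mathbf b^*.\tag{3.5}$$

Here $\|g^*\|\le m$, $\|\mathbf b^*\|\le2$, and $\mathbf d^*$ is a subgradient of $d$ at a point where $d>0$. Consequently

$$\Big\|\sum_ix_i^*\Big\|\le m+2n\le3nm,\qquad K-2\le\|\mathbf x^*\|\le nK\le\tfrac43n(K-1).$$

As $\gamma\to0$, lower semicontinuity and $s(\mathbf x)\to s(\mathbf y)$ force $\varphi_i(x_i)\to\varphi_i(y_i)$ for each $i$. Also $d(\mathbf x)\to d(\mathbf y)$ and $e(\mathbf x)\to e(\mathbf y)$. We now use (3.4), and (3.3) with $K-1$ in place of $K$. For small $\gamma$ they give $x_i\in U_i(\delta)$ and

$$0<\|\mathbf x^*\|d(\mathbf x)\le2n(K-1)d(\mathbf y)\le\min\{\delta,\,3nm\,e(\mathbf x)\}.$$

Thus $(\mathbf x,\mathbf x^*)\in\mathcal C(\delta,3nm)$, and the claim follows.

*Step 1: some penalty is exact.* Take $m=l+L$ and $K>\kappa(\delta,3nm)+m+3$. If $f_K$ took a negative value, Ekeland's principle would give a point $\mathbf y$ with $f_K(\mathbf y)<0$ that minimizes $f_K+\|\cdot-\mathbf y\|$ on $Q$. Since $(n+1)\eta=Lr/4$, (3.3) yields

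$$\|y_1\|<3r/4,\qquad Kd(\mathbf y)<mr/4.$$

In particular $d(\mathbf y)<r/4$, so $\mathbf y\in\operatorname{int}Q$. The claim then contradicts the choice of $K$. Hence $f_K\ge0$ on $Q$.

*Step 2: a bound independent of $L$.* Let $K_0$ be the infimum of those $K\ge0$ for which the origin is a local minimizer of $f_K$. By Step 1 it is finite. Suppose that $K_0>\kappa(\delta,3nl)+l+3$, and put $\alpha=1/(4n)$ and $K=K_0+\alpha$.

Then $f_K\ge0$ on a closed ball $Q'\subset\operatorname{int}Q$ about the origin. There are also points $\mathbf w$ arbitrarily close to the origin with $f_{K-2\alpha}(\mathbf w)<0$. Ekeland's principle gives a minimizer $\mathbf y$ of $f_K+\|\cdot-\mathbf y\|$ on $Q'$ with

$$f_K(\mathbf y)+\|\mathbf y-\mathbf w\|\le f_K(\mathbf w)<2\alpha d(\mathbf w).$$

Since $f_K(\mathbf y)\ge0$ and $d$ is $n$-Lipschitz, we get $d(\mathbf y)\ge d(\mathbf w)/2$. Hence $f_K(\mathbf y)<4\alpha d(\mathbf y)\le d(\mathbf y)$, that is, $f_{K-1}(\mathbf y)<0$.

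Moreover, $\mathbf y\to0$ as $\mathbf w\to0$. For small $\mathbf w$ we therefore have $\mathbf y\in\operatorname{int}Q'$, $\|y_1\|\le r/4$, and $Kd(\mathbf y)\le lr/4$. The claim with $m=l$ gives a contradiction.

*Step 3: the decomposition.* By Step 2, the origin is a local minimizer of $f_K$ for $K=\kappa(\delta,3nl)+l+4$. Apply Proposition 2.1 there. We obtain $\mathbf x$ and $\mathbf x^*$ satisfying (3.5), now with $\|g^*+z^*\|\le\eta$ and $\|\mathbf b^*\|\le\gamma$. As before, $x_i\to0$ and $\varphi_i(x_i)\to0$ as $\gamma\to0$. For small $\gamma$,

$$\Big\|\sum_ix_i^*-z^*\Big\|\le\eta+n\gamma\le\varepsilon,\qquad\|\mathbf x^*\|\le l+(n-1)K+1\le nK.$$

This is (3.2). $\square$

**3.4. Remark.** Decoupling by penalties, and controlling the product of subgradient norms and distances, are known devices; see Borwein and Zhu [1] and Fabian, Kruger, and Mehlitz [7]. In those works a uniform or quasiuniform lower semicontinuity property of the summands is assumed. Here Step 1 deduces the required exactness from the a priori bound. Obtaining a sum theorem from bounds on approximate multipliers has a precedent in the theory of monotone operators [3].

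## 4. SUM RULES FOR SUBDIFFERENTIALS

We begin with the general rule and then give its form in terms of barrier cones.

**4.1. Theorem.** *Let $X$ be an Asplund space, and let $\varphi_1,\dots,\varphi_n$ be finite at $\bar x$ and l.s.c. around it. Suppose that, for some $\delta>0$,*

$$\kappa(\delta,M)<\infty\qquad\text{for all }M\ge1.\tag{4.1}$$

*Then* (1.2) *holds, with equality if $\hat\partial\varphi_i(\bar x)=\partial\varphi_i(\bar x)$ for all $i$. If moreover $\kappa(\delta,M)\le cM$ for some $c$ and all $M\ge1$, then* (1.3) *holds as well.*

*Proof.* Decrease $\delta$ so that the functions are l.s.c. on $B_\delta(\bar x)$. Let $z_k\xrightarrow{\varphi}\bar x$ and $z_k^*\in\hat\partial\varphi(z_k)$. Lower semicontinuity gives $z_k\xrightarrow{\varphi_i}\bar x$ for each $i$. For large $k$, Theorem 3.3 with $\varepsilon=1/k$ provides $x_{ik}\xrightarrow{\varphi_i}\bar x$ and $x_{ik}^*\in\hat\partial\varphi_i(x_{ik})$ satisfying (3.2).

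If $z_k^*\xrightarrow{w^*}x^*$, the sequence $z_k^*$ is bounded, and hence so are the $x_{ik}^*$. Along a subsequence they converge weak-star to elements $x_i^*\in\partial\varphi_i(\bar x)$ whose sum is $x^*$. This proves (1.2). The equality statement follows from $\sum_i\hat\partial\varphi_i(\bar x)\subset\hat\partial\varphi(\bar x)$.

If instead $\mu_kz_k^*\xrightarrow{w^*}x^*$ with positive $\mu_k\to0$, the linear bound on $\kappa$ and (3.2) show that the $\mu_kx_{ik}^*$ are bounded. Their subsequential limits lie in $\partial^\infty\varphi_i(\bar x)$ and add up to $x^*$. This proves (1.3). $\square$

**4.2. Theorem.** *Let $X$ be an Asplund space, and let $\varphi_1,\dots,\varphi_n$ be finite at $\bar x$ and l.s.c. around it.*

(i) *If* (Q) *holds, then* (1.2) *and* (1.3) *hold.*

(ii) *If* (Q$_\theta$) *holds for some growth function $\theta$, then* (4.1) *holds, and hence so does* (1.2).

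*Proof.* (i) By Theorem 4.1, it suffices to find $\delta$ and $c$ with $\kappa(\delta,M)\le cM$ for all $M\ge1$. If there are none, we can choose $M_k\ge1$ and $(\mathbf x_k,\mathbf x_k^*)\in\mathcal C(1/k,M_k)$ with $\|\mathbf x_k^*\|>k^2M_k$. Then (2.2) holds with $\lambda_k=1/(kM_k)$, and (Q) fails by Lemma 2.5.

(ii) If (4.1) fails for every $\delta$, there are $M_k$ with $\kappa(1/k,M_k)=\infty$. Choose $(\mathbf x_k,\mathbf x_k^*)\in\mathcal C(1/k,M_k)$ such that $\|\mathbf x_k^*\|\ge k$ and $\theta(\|\mathbf x_k^*\|)\ge M_k$. Then (2.2) holds with $\lambda_k=1/\theta(\|\mathbf x_k^*\|)$, and (Q$_\theta$) fails. $\square$

The next proposition shows that these theorems contain the rule of Mordukhovich and Shao, its SNEC version, and the rule under (1.4).

**4.3. Proposition.** (i) *If all the $\varphi_i$ but one are SNEC at $\bar x$ and* (1.1) *holds, then* (Q) *holds.*

(ii) *Condition* (1.4) *implies $\kappa(\delta,M)\le cM$ for small $\delta$ and all $M\ge1$.*

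*Proof.* (i) Let $\varphi_1,\dots,\varphi_{n-1}$ be SNEC. Suppose that $(D_1,\dots,D_n)$ is balanced and that $I:=\{i\mid D_i\ne Z\}$ is nonempty. For $i\in I$, let $x_i^*$ be the direction of a singular sequence generating $D_i$. Put $J:=\{i\in I\mid x_i^*\ne0\}$. By Lemma 2.3, $I\setminus\{n\}\subset J$.

Condition (1.1) implies $0\notin\operatorname{co}\{x_i^*\mid i\in J\}$. By weak-star separation, the open set

$$V:=\{v\in X\mid\langle x_i^*,v\rangle<0\text{ for all }i\in J\}$$

is nonempty; if $J=\emptyset$, it is $X$.

If $n\in I\setminus J$, then (2.1) and balance give $V\subset\bigcap_{j<n}D_j^0\subset-D_n^0$. This is impossible because $D_n^0$ is meager. Hence $I=J$ and $V\subset D_j^0$ for all $j$. For $i\in I$ and $v\in V$, balance now gives $-v\in D_i^0$, which contradicts (2.1).

(ii) Taking $x=x_1$ and $r_i=\varphi_i(x_i)$ in (1.4) gives $e(\mathbf x)\le c\,d(\mathbf x)$. By (3.1), $\|\mathbf x^*\|\le cM$ on $\mathcal C(\delta,M)$. $\square$

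Condition (Q) can also be checked without computing subgradients. Let $Rf(\bar x)$ be the cone of those $(v,t)\in Z$ for which

$$\liminf_{\tau\downarrow0}\frac{f\big(x+\tau(v+t(\bar x-x))\big)-f(x)}{\tau}$$

is bounded above for $x$ near $\bar x$ with $f(x)$ near $f(\bar x)$. Both the bound and the neighborhood may depend on $(v,t)$.

**4.4. Corollary.** *Let $n=2$ in Theorem 4.2, and put*

$$\Lambda:=\{v\in X\mid(v,0)\in R\varphi_1(\bar x)-R\varphi_2(\bar x)\}.$$

*Then* (Q), (1.2), *and* (1.3) *hold in each of the following cases:*

(a) *$\Lambda=X$. This is so when $\varphi_1,\varphi_2$ are convex and $0\in\operatorname{core}(\operatorname{dom}\varphi_1-\operatorname{dom}\varphi_2)$.*

(b) *$\Lambda$ is not meager and* (1.1) *holds.*

*Proof.* A Fréchet subgradient is dominated by the lower directional derivative, so $Rf(\bar x)$ lies in every member of $\mathcal Df(\bar x)$. Thus a balanced pair $D_1=-D_2\ne Z$ would satisfy $\Lambda\subset D_1^0$. In case (a) this contradicts $D_1^0\ne X$. In case (b), Lemma 2.3 shows that the two directions are nonzero and are negative multiples of each other, contradicting (1.1).

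Finally, for convex $f$ we have $(u-\bar x,1)\in Rf(\bar x)$ for all $u\in\operatorname{dom}f$. In the convex case $\Lambda$ therefore contains the cone generated by $\operatorname{dom}\varphi_1-\operatorname{dom}\varphi_2$. $\square$

The corollary applies equally to nonconvex data. The cone $R\iota_\Omega(\bar x)$ contains $(u-\bar x,1)$ whenever $\Omega$ is star-shaped about $u$. The cone $Rf(\bar x)$ contains $(v,0)$ whenever $f$ is nonincreasing in the direction $v$.

**4.5. Example.** *Condition* (Q$_\theta$) *can hold although neither summand is SNEC and both* (1.1) *and* (1.4) *fail.*

Let $X=\mathbf R^2\times\ell^2\times\ell^2$, with points $(p,q,h_1,h_2)$, and let $\bar x=0$. Put $w(p,q)=pq^3/(p^2+q^4)$ for $q>0$ and $w(p,q)=0$ for $q\le0$. Define

$$\varphi_1=\sqrt{q_+}+w(p,q)+\iota_{\{0\}}(h_2),\qquad\varphi_2=\sqrt{q_+}-w(p,q)+\iota_{\{0\}}(h_1).$$

For $q>0$ we have $|w|\le q/2$, $|w_p|\le1/q$, and $|w_q|\le3/2$. At points with $q\le0$, the first component of any Fréchet subgradient is zero and the second is nonnegative. Hence the Fréchet subgradients of $\varphi_1$ and $\varphi_2$ have the respective forms $(a,b,0,h^*)$ and $(a,b,h^*,0)$, where $h^*$ is arbitrary and

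$$b\ge-3/2,\qquad|a|\le(2b+3)^2.\tag{4.2}$$

Take $\theta(s)=s^{1/3}$. Suppose that $D_1=-D_2$ with $D_1\in\mathcal D_\theta\varphi_1(0)$; the other case is symmetric. By (4.2), $D_2^0$ contains $(0,-1,0,h)$ for every $h\in\ell^2$. The sequence generating $D_1$ therefore satisfies

$$\sup_k\lambda_k(b_k+\langle h_k^*,h\rangle)<\infty\qquad\text{for every }h.$$

So $\lambda_kb_k$ and $\lambda_k\|h_k^*\|$ are bounded. Then (4.2) gives $\|x_k^*\|=O(\lambda_k^{-2})=O(\|x_k^*\|^{2/3})$, which is impossible. Thus (Q$_\theta$) holds.

Neither function is SNEC, since $h^*$ is arbitrary. At $(0,q,0,0)$ with $q>0$, the two functions have the subgradients $(\pm1/q,1/(2\sqrt q),0,0)$. Multiplying by $q$ and letting $q\downarrow0$ shows that (1.1) fails. Finally, for $x_1=(0,q,0,0)$ and $x_2=(\tau,q,0,0)$ we have

$$d(\mathbf x)=\tau,\qquad s(\mathbf x)=2\sqrt q-\tau/q+o(\tau).$$

Since $\varphi=2\sqrt{q_+}$ on its domain, $e(\mathbf x)/d(\mathbf x)\ge1/(3\sqrt q)$ for each $q\in(0,1)$ and all sufficiently small $\tau>0$. So (1.4) fails too.

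**4.6. Example.** *In* (4.1) *the radius $\delta$ cannot be allowed to depend on $M$.*

On $\mathbf R\times\ell^2$, put $\varphi_1(1/m,y)=y_m^{1/3}$ for $m\in\mathbf N$, $\varphi_1(0,y)=0$, and $\varphi_1=\infty$ elsewhere. This function is continuous on its closed domain. Let $\varphi_2$ be the indicator function of $\{0\}\times\ell^2$. Then $\varphi=\varphi_2$, so $0\in\partial\varphi(0)$.

Let $e_m$ be the unit vectors of $\ell^2$. Testing with the points $(1/m,y-te_m)$, and letting first $m\to\infty$ and then $t\downarrow0$, shows that $\hat\partial\varphi_1(0,y)=\emptyset$. At $(1/m,y)$, a Fréchet subgradient exists only if $y_m\ne0$, and its second component is $\frac13|y_m|^{-2/3}e_m$.

Hence $\mathcal C(\delta,M)=\emptyset$ whenever $\delta^{-2/3}>3M$. Nevertheless $\partial\varphi_1(0)=\emptyset$, so (1.2) fails.

**4.7. Remarks.** (a) Conditions (4.1), (Q), and (Q$_\theta$) are sufficient; we do not claim that they are necessary for a given tuple of functions. The singular rule (1.3) is proved only under the linear bound on $\kappa$, and in particular under (Q).

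(b) Corollary 4.4 is related to the work of Krastanov and Ribarska [10] on uniform tangent sets. No uniformity in the direction is assumed here.

(c) Kruger and Mehlitz [11] obtain limiting rules from asymptotic regularity, a condition on limits of sums of normals, combined with a uniform lower semicontinuity hypothesis that supplies the fuzzy rule. Theorem 4.1 needs no separate hypothesis of the latter kind. We do not claim that it contains their results.

## 5. NORMAL COMPACTNESS AND THE CLASSICAL QUALIFICATION

Borwein and Zhu [2] gave particular convex examples in which limiting calculus fails without compactness. We show that *every* function lacking the SNEC property has a partner for which (1.1) holds trivially while the subdifferential of the sum is the whole dual space.

**5.1. Theorem.** *Let $X$ be Asplund, and let $f$ be l.s.c. around $\bar x\in\operatorname{dom}f$ and not SNEC at $\bar x$. Then there is a closed set $\Theta\ni\bar x$ such that*

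$$N(\bar x;\Theta)=\{0\},\qquad\partial(f+\iota_\Theta)(\bar x)=X^*.$$

*Proof.* Assume that $\bar x=0$ and $f(0)=0$. If $\hat\partial f(0)=X^*$, take $\Theta=X$; we exclude this case from now on. Since $f$ is not SNEC, there are $x_k\xrightarrow{f}0$ and $x_k^*\in\hat\partial f(x_k)$ with

$$R_k:=\|x_k^*\|\to\infty,\qquad a_k^*:=x_k^*/R_k\xrightarrow{w^*}0.\tag{5.1}$$

*Step 1: we may take $x_k\ne0$.* It suffices to treat the case in which all $x_k=0$. Put

$$\chi(b^*):=\limsup_{h\to0}\frac{\langle b^*,h\rangle-f(h)}{\|h\|}.$$

Then $\chi(b^*)\le\chi(c^*)+\|b^*-c^*\|$, and $\chi\le0$ exactly on $\hat\partial f(0)$. This set is nonempty and proper, so $\chi$ is finite and continuous. Also $\chi(b^*)+\chi(-b^*)\ge2\chi(0)$. With $c:=2|\chi(0)|$, we obtain $\chi(x_k^*)\le0$ and $\chi(-x_k^*)\ge-c$.

Choose $u_k\in B$ with $\langle a_k^*,u_k\rangle\ge1/2$, and $k'>k$ with $|\langle a_{k'}^*,u_k\rangle|\le1/4$. For $b^*=\alpha a_k^*+\beta a_{k'}^*$ we have

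$$|\beta|\le\|b^*\|+|\alpha|,\qquad\|b^*\|\ge|\alpha|/2-|\beta|/4.$$

Hence $|\alpha|\le5\|b^*\|$ and $|\beta|\le6\|b^*\|$. In particular, the span of $a_k^*$ and $a_{k'}^*$ is two-dimensional. Its sphere of radius $R_k$ is connected and contains $\pm x_k^*$, so it contains a point $b_k^*$ with $-c\le\chi(b_k^*)\le0$. The bounds on the coefficients give $b_k^*/R_k\xrightarrow{w^*}0$.

Fix $k$. The function $\psi(u)=f(u)-\langle b_k^*,u\rangle+\|u\|$ is nonnegative near $0$, and $\psi(h)\le(c+2)\|h\|$ for some arbitrarily small $h\ne0$. Ekeland's principle with $\sigma=2c+4$ gives a local minimizer $y$ of $\psi+\sigma\|\cdot-y\|$ such that

$$\|y-h\|\le\|h\|/2,\qquad0\le\psi(y)\le\psi(h).$$

Thus $y\ne0$, while $y$ and $f(y)$ tend to zero with $h$. Proposition 2.1 now gives a point $x\ne0$ with $\|x\|+|f(x)|\le1/k$ at which $f$ has a Fréchet subgradient within $2c+6$ of $b_k^*$. These points and subgradients again satisfy (5.1).

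*Step 2: construction of $\Theta$.* Pass to a subsequence with $0<\|x_{k+1}\|\le\|x_k\|/4$ and $R_k\ge4$. Put $\varepsilon_k=R_k^{-1/2}$ and $r_k=\|x_k\|/(k+2)$. The balls $B_{r_k}(x_k)$ are pairwise disjoint, do not contain $0$, and accumulate only at $0$. Define

$$W_k:=\{x\mid|\langle a_k^*,x-x_k\rangle|+\varepsilon_k\|x-x_k\|<\varepsilon_kr_k\}\subset B_{r_k}(x_k),$$

$$C_k:=\{x\mid\langle a_k^*,x-x_k\rangle\ge\varepsilon_k\|x-x_k\|\},\qquad\Theta:=X\setminus\bigcup_k(W_k\setminus C_k).$$

The set $\Theta$ is closed and contains $0$ and all the $x_k$. Near $x_k$ it coincides with $C_k$. Hence, for $x\in\Theta$ near $x_k$,

$$f(x)-f(x_k)\ge\langle x_k^*,x-x_k\rangle-\|x-x_k\|\ge(\sqrt{R_k}-1)\|x-x_k\|.$$

So $(\sqrt{R_k}-1)B^*\subset\hat\partial(f+\iota_\Theta)(x_k)$, and therefore $\partial(f+\iota_\Theta)(0)=X^*$.

*Step 3: normals to $\Theta$.* Since $r_k/\|x_k\|\to0$, we have $\operatorname{dist}(x,\Theta)=o(\|x\|)$. Thus the only Fréchet normal at $0$ is zero. Nonzero points outside the balls are interior to $\Theta$.

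Let $x\in\Theta\cap B_{r_k}(x_k)$. Then $x\in C_k$ or $x\notin W_k$. In the first case put $\nu=1$. In the second, choose $\nu=\pm1$ with $\nu\langle a_k^*,x-x_k\rangle\ge0$. By the triangle inequality, $x+h\in\Theta$ for all small $h$ with $\nu\langle a_k^*,h\rangle\ge\varepsilon_k\|h\|$.

Every Fréchet normal $x^*$ at $x$ lies in the polar of this cone. By the bipolar theorem,

$$x^*=t(-\nu a_k^*+\varepsilon_kb^*)\qquad\text{with }b^*\in B^*\text{ and }0\le t\le2\|x^*\|.$$

As $x\to0$, the index $k$ tends to infinity. By (5.1), every bounded sequence of such normals therefore tends weak-star to zero. Hence $N(0;\Theta)=\{0\}$. $\square$

**5.2. Corollary.** *Let $X$ be Asplund, let $\varphi_1$ be l.s.c. around $\bar x\in\operatorname{dom}\varphi_1$, and assume that $\partial\varphi_1(\bar x)\ne X^*$. The following are equivalent:*

(a) *$\varphi_1$ is SNEC at $\bar x$.*

(b) *Inclusion* (1.2) *holds for $\varphi_1+\varphi_2$ whenever $\varphi_2$ is finite at $\bar x$ and l.s.c. around it, and the pair satisfies* (1.1).

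*Proof.* Proposition 4.3(i) and Theorem 4.2 show that (a) implies (b). If (a) fails, take $\varphi_2=\iota_\Theta$ from Theorem 5.1. Then $\partial\varphi_2(\bar x)=\partial^\infty\varphi_2(\bar x)=\{0\}$, so (1.1) holds and (1.2) does not. $\square$
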